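\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathbb{MSE}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\HS}{{\rm HS}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\begin{document}

\title{\bf Quantum Tomography by Range-Regularized Linear Regression: The Sharp Cost of Learning the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many copies of a $d$-dimensional quantum state are needed before weighted linear regression can match an oracle that computes its weights from the true state. The measurement is any fixed finite POVM, and the target is any identifiable linear function of the state. The oracle is the best unbiased linear estimator whose single-shot values have norm at most $R$, and its single-shot variance is denoted $V_R$. First, we construct an unbiased estimator from $n$ copies with $n\,\MSE\le V_R+CR^2\min\{1,\sqrt{d/n},d^2/n\}$ at every state. Thus, when $R^2/V_R$ is bounded, order $d$ copies suffice, although the state has $d^2-1$ parameters and the number of weights is arbitrary. Next, we give an unbiased estimator with no tuning parameter whose root mean-square error is at most $\sqrt{V_R/n}+CR\sqrt{d\log(4+n/d)}/n$, for all $R$ simultaneously. Finally, we prove lower bounds for arbitrary estimators. Once $n$ and $d$ exceed an absolute constant, the first bound is sharp up to constants in all three regimes, in the worst case over measurements and targets. The second remainder cannot be improved in general except for the logarithm. Order $d$ copies are necessary already for a single-qubit observable under the standard Pauli measurement.
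\end{abstract}

\section{Introduction}

Quantum devices are calibrated and verified by measuring many copies of the states they prepare. The outcomes are random, and the dimension $d$ grows exponentially with the number of qubits. It is therefore important to extract as much as possible from a given measurement record, whether the goal is the full density matrix \cite{qi,gkkt} or the expectations of a few observables \cite{hkp}.

Outcome probabilities are linear in the state, so both tasks are linear regression problems. When the measurement operators are linearly dependent, as for the usual Pauli settings, the regression has to be weighted. The best weights are the inverse outcome probabilities, and with them the regression attains the Cram\'er--Rao bound of the measurement \cite{dp,zhu,innocenti}. But these weights depend on the unknown state. Mu, Qi, Petersen and Shi \cite{mu} computed weights from empirical frequencies and showed that nothing is lost as the number $n$ of copies tends to infinity. That argument requires every outcome to be seen many times, so $n$ must greatly exceed the number $M$ of outcomes. Indeed, in their simulations with a small sample, the weighted estimates can be worse than ordinary least squares.

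The same difficulty appears in the optimization of dual frames for classical shadows. Existing methods smooth the frequencies or restrict the weights to a local form, and are assessed numerically \cite{fischer,korhonen,melegari}. The best state-independent reconstruction can be computed \cite{caprotti}, but it does not adapt to the state. A finite-sample guarantee in terms of Fisher information was obtained in \cite{cgz}, in a setting where the measurement is also optimized. It holds up to a constant factor and uses a preliminary estimate with operator-norm error $O(1/d)$, which costs order $d^3$ copies. These works leave a basic question open: \emph{how many copies does it take before data-driven weights are as good as the true ones?}

We answer this question for fixed measurements. The quantity we regularize is the \emph{range} $R$ of the regression, which is the largest value it assigns to one outcome. Let $V_R$ be the smallest single-shot variance, at the true state, of an unbiased linear estimator of range at most $R$. Put
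\begin{equation}\label{rates}
\psi(n,d)=\min\Big\{1,\sqrt{\frac dn},\frac{d^2}{n}\Big\},\qquad \Lambda=d\log\Big(4+\frac nd\Big).
\end{equation}
Our results on the mean-square error (MSE) are as follows.
\begin{itemize}
\item For any finite measurement and any identifiable linear target, an unbiased estimator satisfies $n\,\MSE\le V_R+CR^2\psi(n,d)$ at every state (Theorem~\ref{thm1}). Neither $M$ nor the smallest outcome probability enters. For bounded $R^2/V_R$, the oracle is matched once $n$ is large compared with the \emph{square root} of the number of parameters.
\item A recursive estimator chooses its own regularization and satisfies $\sqrt{\MSE}\le\sqrt{V_R/n}+CR\sqrt\Lambda/n$ for every $R$ (Theorem~\ref{thm2}). It matches the oracle once $n\gg\Lambda R^2/V_R$, so the requirement is linear in $R^2/V_R$ up to the logarithm.
\item For $n$ and $d$ above an absolute constant, no estimator, linear or not and biased or not, improves the rate $\psi$ over all measurements. Nor can the remainder $R\sqrt d/n$ be improved in general. For the Pauli measurement of $Q$ qubits and a single-qubit Pauli observable, matching the oracle of range $6$ at every state takes $\Theta(2^Q)$ copies (Theorem~\ref{thm3} and Corollary~\ref{cor2}). There $M=6^Q$.
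\end{itemize}

Several ingredients are borrowed. Hedged maximum likelihood is due to Blume-Kohout \cite{bk}, and cross-fitting is standard in semiparametric statistics \cite{schick,dml}. The rate $\sqrt{d/n}$ for predicting quantum measurement outcomes under the logarithmic loss is known up to logarithmic factors \cite{lcl,tcl}; see \cite{lt} for fast rates and lower bounds in that problem. The closest classical results concern missing data \cite{rr,mwb}. In particular, Mou, Wainwright and Bartlett \cite{mwb} showed that efficiency at finite $n$ is limited by how well a nuisance function can be learned in a target-dependent norm. The main new steps here are a likelihood that is reweighted by the current regression, and a bound on the Fisher information of a mixture that keeps the exact leading constant.

Section~\ref{sec2} sets up the model and the oracle. Section~\ref{sec3} presents the estimators, and Section~\ref{sec4} the lower bounds. Section~\ref{sec5} works out two examples, and Section~\ref{sec6} concludes. Proofs are in Appendix A and technical lemmas in Appendix B.

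\section{Problem Definition and Preliminaries}\label{sec2}

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, and $C,c$ are positive absolute constants that may change from line to line.

\subsection{The Regression Model}

Let $\bm\theta\in\mathbb R^{d^2}$ be the coordinates of a state $\rho$ on $\mathbb C^d$ in an orthonormal Hermitian basis. Fix a positive operator-valued measurement (POVM) $\{\sE_m\}_{m=1}^M$ with nonzero effects. Measuring $n$ copies gives independent outcomes $m_1,\dots,m_n$ with probabilities $p_m=\tr(\sE_m\rho)$. Their frequency vector obeys
\[
\mathbf y=\mathbf A\bm\theta+\mathbf e,\qquad \E\,\mathbf e=0,
\]
where the $m$-th row of $\mathbf A$ holds the coordinates of $\sE_m$. This is the simultaneous measurement model of \cite{mu}. A random choice among several settings is a single POVM, whose outcome records the setting.

We estimate a \emph{target} $\tau(\rho)=\mathbf L\bm\theta\in\mathbb R^K$, where the rows of $\mathbf L\ne0$ lie in the row space of $\mathbf A$. The case $K=1$ is one observable. For a complete POVM, $\mathbf L=\sI$ is full tomography with the Hilbert--Schmidt loss. We write $\MSE(\widehat\tau)=\E\|\widehat\tau-\tau(\rho)\|^2$.

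\subsection{Weighted Least Squares and the Oracle}

A \emph{rule} is a $K\times M$ matrix $f$, with columns $f_m$, such that $f\mathbf A=\mathbf L$. Equivalently, $f\mathbf y=\frac1n\sum_tf_{m_t}$ is unbiased at every state. The single-shot variance and the range of a rule are
\[
V(f)=\sum_mp_m\|f_m-\tau(\rho)\|^2,\qquad |f|_\infty=\max_m\|f_m\|.
\]
Let $R_0$ be the smallest range of any rule. For $R\in[R_0,\infty]$ the oracle variance is
\[
V_R=V_R(\rho)=\min\{V(f):f\text{ is a rule},\ |f|_\infty\le R\}.
\]
For $\mathrm W={\rm diag}(1/q_1,\dots,1/q_M)$ with all $q_m>0$, the weighted least squares rule $\mathbf L(\mathbf A^\top\mathrm W\mathbf A)^+\mathbf A^\top\mathrm W$ minimizes $\sum_mq_m\|f_m\|^2$. If $\rho$ has full rank, the choice $q=p$ attains $V_\infty$, and $V_\infty/n$ is the Cram\'er--Rao lower bound for all unbiased estimators \cite{zhu}. We have $V_R=V_\infty$ as soon as $R$ is at least the range of this rule. Remark~\ref{remrange} shows that some dependence on the range is unavoidable.

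\begin{rem}
Biased linear estimators and incomplete measurements fit the same framework. Any linear estimator $f^0\mathbf y$, such as a ridge estimate with fixed weights and gain, is a rule for $\mathbf L=f^0\mathbf A$. Applied to this $\mathbf L$, the estimators below keep its bias at every state and optimize its variance.
\end{rem}

\section{Range-Regularized Linear Regressions}\label{sec3}

\subsection{Regularizing the Weights}

For a positive definite $\sigma$, with $q_m=\tr(\sE_m\sigma)$, and a finite $R\ge R_0$, define
\begin{equation}\label{reg}
f^{\sigma,R}=\argmin\Big\{\sum_mq_m\|f_m\|^2:\ f\mathbf A=\mathbf L,\ |f|_\infty\le R\Big\}.
\end{equation}
The minimizer is unique. If $R>R_0$, Lagrange duality identifies it with the weighted least squares rule with weights $1/(q_m+\gamma_m)$, where $\gamma_m\ge0$ vanishes unless $\|f_m\|=R$. So \eqref{reg} lowers only the weights of outcomes that would otherwise have too much influence. The price of using $\sigma$ in place of $\rho$ is of second order.

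\begin{prop}\label{prop1}
Let $f=f^{\sigma,R}$, let $f^\star$ attain $V_R(\rho)$, and let $\mathbf c\in\mathbb R^K$ satisfy $\|\mathbf c\|\le R$. Then
\[
\sum_mp_m\|f_m-f^\star_m\|^2\ \le\ V(f)-V_R\ \le\ 8R\sum_m\|f_m-\mathbf c\|\,\frac{(p_m-q_m)^2}{q_m}.
\]
\end{prop}

\subsection{Cross-Fitted Regression}

Take $\beta=\max\{16,\sqrt{n/d}\}$ if $n\le d^3$, and $\beta=16$ otherwise. Split $\{1,\dots,n\}$ into sets $S_1,S_2$ whose sizes differ by at most one. For $a=1,2$ let
\begin{equation}\label{hml}
\widehat\sigma_a=\argmax_{\sigma>0}\ \sum_{t\in S_a}\log\tr(\sE_{m_t}\sigma)+\beta\log\det\sigma-(|S_a|+1+\beta d)\tr\sigma .
\end{equation}
This is the hedged maximum likelihood estimate \cite{bk} up to a scalar, which does not affect \eqref{reg}. Each half of the data is then processed with the weights learned on the other half:
\[
\widehat\tau^{\rm CF}=\frac1n\Big(\sum_{t\in S_1}f^{\widehat\sigma_2,R}_{m_t}+\sum_{t\in S_2}f^{\widehat\sigma_1,R}_{m_t}\Big).
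\]

\begin{thm}\label{thm1}
For every POVM, target, finite $R\ge R_0$ and $n\ge1$, the estimator $\widehat\tau^{\rm CF}$ is unbiased, and at every state
\[
n\,\MSE(\widehat\tau^{\rm CF})\le V_R(\rho)+CR^2\,\psi(n,d).
\]
\end{thm}

The estimates $\widehat\sigma_a$ need not be close to $\rho$. Only their outcome probabilities matter, and only on average over the outcomes. The threshold $d$ is the barrier parameter of $\log\det$, so the gain over the parameter count comes from the positivity of $\rho$.

\subsection{Recursive Regression with a Reweighted Likelihood}

Weighting matters most when $V_R\ll R^2$. The term $R^2\sqrt{d/n}$ is then negligible only for $n\gg d(R^2/V_R)^2$. Proposition~\ref{prop1} suggests how to do better: the probabilities have to be accurate only where the current rule is large. We therefore weight the likelihood of each outcome by the size of the rule there.

Fix a rule $f^0$ of range $R_0$. Let $\mathbf c_1=0$, and for $t\ge2$ let $\mathbf c_t$ be the average of $f^0_{m_1},\dots,f^0_{m_{t-1}}$. Given $R\ge R_0$ and $\epsilon\in(0,1]$, start from $\sigma_1=\sI/d$ and compute
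\begin{subequations}\label{rec}
\begin{align}
f_t&=f^{\sigma_t,R},\qquad w_{t,m}=\|f_{t,m}-\mathbf c_t\|/(2R),\\
\sG_t&=\sum_mw_{t,m}\sE_m-w_{t,m_t}\frac{\sE_{m_t}}{\tr(\sE_{m_t}\sigma_t)},\\
\sigma_{t+1}&=\Big(\sigma_t^{-1}+\frac{\epsilon}{48}\,\sG_t+\lambda_t\sI\Big)^{-1}.
\end{align}
\end{subequations}
Here $\lambda_t$ is the unique real number for which $\sigma_{t+1}$ is a positive definite state. With all $w_{t,m}$ replaced by one, this is the log-determinant mirror descent of \cite{tcl}. Note that $f_t$ depends only on $m_1,\dots,m_{t-1}$.

\begin{prop}\label{prop2}
Let $\ell_t=\|f_{t,m_t}-\mathbf c_t\|^2$. At every state,
\[
\sum_{t=1}^n\E\,\ell_t\le(1+\epsilon)\,nV_R+CR^2\Lambda/\epsilon .
\]
\end{prop}

\subsection{Tuning the Regularization}

The best $R$ and $\epsilon$ depend on $\rho$. Let $J=\lceil\frac12\log_2n\rceil$. For $j=(j_1,j_2)\in\{0,\dots,J\}^2$ put
\[
R_j=2^{j_1}R_0,\qquad \epsilon_j=2^{-j_2},\qquad \kappa_j=\epsilon_j/(16R_j^2).
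\]
Run \eqref{rec} on the same data for each $(R_j,\epsilon_j)$, obtaining rules $f_t^{(j)}$ and losses $\ell_{t,j}$. We combine them by multi-scale exponential weights, as in \cite{bdhn}. Let $x_1$ be the probability vector with $x_{1,j}\propto\kappa_j^2$, and let
\[
x_{t+1,j}=x_{t,j}\exp\big(-\kappa_j[(1+\epsilon_j)\ell_{t,j}+\zeta_t]\big),
\]
with $\zeta_t\in\mathbb R$ chosen so that the entries sum to one. The estimator is
\[
\widehat\tau^{\rm REC}=\frac1n\sum_{t=1}^n\sum_jx_{t,j}\,f^{(j)}_{t,m_t}.
\]

\begin{thm}\label{thm2}
For every POVM, target and $n\ge1$, the estimator $\widehat\tau^{\rm REC}$ is unbiased, and at every state
\[
\sqrt{\MSE(\widehat\tau^{\rm REC})}\ \le\ \inf_{\text{rules }f}\left\{\sqrt{\frac{V(f)}{n}}+C\,|f|_\infty\frac{\sqrt{d\log(4+n/d)}}{n}\right\}.
\]
\end{thm}

Taking for $f$ the weighted least squares rule with the true weights gives a finite-sample efficiency statement.

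\begin{cor}\label{cor1}
Suppose that $\rho$ has full rank and $V_\infty>0$. Let $R_\star$ be the range of the rule with weights $1/p_m$. Then
\[
1\le\frac{n\,\MSE(\widehat\tau^{\rm REC})}{V_\infty}\le\bigg(1+C\sqrt{\frac{R_\star^2}{V_\infty}\cdot\frac\Lambda n}\bigg)^2 .
\]
\end{cor}

\begin{rem}
Both estimators are post-processing only, so the target may be chosen after the experiment, independently of the outcomes. Computing $\widehat\tau^{\rm REC}$ takes $n(J+1)^2$ convex programs \eqref{reg} in $KM$ variables, together with matrix inversions and scalar root searches. For full tomography, projecting the output onto the set of states gives a physical estimate with no larger error, at the cost of unbiasedness.
\end{rem}

\section{Optimality of the Rates}\label{sec4}

\subsection{A Family of Measurements}

Let $d=2b$, and let $\sF_z=b\nu_z|v_z\rangle\langle v_z|$ be any rank-one POVM on $\mathbb C^b$, with unit vectors $v_z$ and a probability vector $\nu$. It is a \emph{2-design} if
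\[
\sum_z\nu_z\big(|v_z\rangle\langle v_z|\big)^{\otimes2}=\frac{\sI+\mathsf{SWAP}}{b(b+1)}.
\]
Complete sets of mutually unbiased bases are examples. Finite 2-designs of this weighted kind exist for every $b$, by Carath\'eodory's theorem.

On $\mathbb C^2\otimes\mathbb C^b$, measure the qubit in a random Pauli basis and the rest with $\{\sF_z\}$, using a detector of efficiency $\mu\in(0,1]$. The effects are
\begin{equation}\label{hard}
\sE_{a,s,z}=\frac\mu6\,(\sI+sa)\otimes\sF_z,\quad a\in\{X,Y,Z\},\ s=\pm1,\qquad \sE_\varnothing=(1-\mu)\sI,
\end{equation}
where $\sE_\varnothing$ is omitted if $\mu=1$. The target is $\tau(\rho)=\tr[\rho(Z\otimes\sI)]$. The standard rule $3s\mathbf 1\{a=Z\}/\mu$ shows that $V_{6/\mu}\le3/\mu$ at every state. The Pauli measurement of $Q$ qubits has this form with $\mu=1$.

\subsection{Lower Bounds for Arbitrary Estimators}

\begin{thm}\label{thm3}
There is an absolute constant $d_0$ with the following property. Consider the measurement \eqref{hard} with $d\ge d_0$ and $n\mu\ge d_0$. For every estimator $\widehat\tau$ there is a full-rank state at which
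\[
n\,\MSE(\widehat\tau)\ge V_{6/\mu}(\rho)+\frac c\mu\min\Big\{1,\frac d{n\mu}\Big\}.
\]
If $\{\sF_z\}$ is a 2-design, the minimum can be replaced by $\psi(n\mu,d)$.
\end{thm}

For a given POVM and target, define the minimax excess
\[
\mathfrak X_R=\inf_{\widehat\tau}\sup_\rho\big[n\,\MSE(\widehat\tau)-V_R(\rho)\big].
\]

\begin{cor}\label{cor2}
Let $n$ and $d$ be at least $d_0+1$.
\begin{itemize}
\item[(i)] The supremum of $\mathfrak X_R/R^2$ over all POVMs on $\mathbb C^d$, targets and finite $R\ge R_0$ lies between $c\,\psi(n,d)$ and $C\psi(n,d)$.
\item[(ii)] For the Pauli measurement of $Q$ qubits and the observable $Z$ on one qubit,
\[
c\min\{1,2^Q/n\}\le\mathfrak X_6\le C\sqrt{2^Q/n}.
\]
\item[(iii)] Let $\{\sF_z\}$ in \eqref{hard} be a 2-design, let $d\le n\mu\le d^3$, and let $R=6/\mu$. Every estimator has a state at which
\[
\sqrt{\MSE(\widehat\tau)}\ge\sqrt{V_R/n}+cR\sqrt d/n .
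\]
\end{itemize}
\end{cor}

\begin{rem}\label{remrange}
Fix an even $d\ge d_0$, take any $n\ge d$, and set $\mu=d/n$. By Theorem~\ref{thm3}, every estimator exceeds the Cram\'er--Rao bound by a factor $1+c/3$ at some state. Hence no sample size depending only on $d$ ensures efficiency for all measurements. In this family $R^2$ is of order $1/\mu^2$, the variance is at most $3/\mu$, and order $d/\mu$ copies are needed.
\end{rem}

\section{Examples}\label{sec5}

\subsection{Pauli Observables}

\begin{exam}
Measure $Q$ qubits in random Pauli bases, and let the target be a Pauli string of weight $k$. Let $s$ be the product of the outcomes on its support. Let $g(z)$ be the expectation of the string conditional on the settings and outcomes $z$ of the other qubits. The augmented inverse-probability rule \cite{rrz}
\[
f=g(z)+3^k\,\mathbf 1\{\text{the settings match the string}\}\,\big(s-g(z)\big)
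\]
has range at most $2\cdot3^k$ and variance ${\rm Var}\,g+3^k(1-\E g^2)$. Although $g$ is an unknown function on $6^{Q-k}$ points, Theorem~\ref{thm2} gives, at every state,
\[
\sqrt{\MSE(\widehat\tau^{\rm REC})}\le\sqrt{\frac{{\rm Var}\,g+3^k(1-\E g^2)}n}+\frac{C\,3^k\sqrt\Lambda}{n}.
\]
Take a GHZ state and the string $Z^{\otimes k}$, with $k$ odd and $Q\ge4k$. The usual shadow estimator has single-shot variance $3^k$. Here $\E g^2=1-(2/3)^{Q-k}$, so the variance above is at most $2$. The factor $3^k$ is therefore removed once $n\ge9^k\Lambda$, with no prior knowledge of the state.
\end{exam}

\subsection{Full Tomography with a 2-Design}

\begin{exam}
Let $\sE_m=d\nu_m|v_m\rangle\langle v_m|$ be a 2-design on $\mathbb C^d$, and let $\tau(\rho)=\rho-\sI/d$. Suppose that $1/\kappa\le p_m/\nu_m\le\kappa$ for all $m$. Let $\bar\sE_m$ be the traceless part of $\sE_m$, and let $\mathcal J(X)=\sum_m\bar\sE_m\tr(\bar\sE_mX)/p_m$ on traceless Hermitian $X$. The oracle rule is $f_m=\tau(\rho)+\mathcal J^{-1}(\bar\sE_m)/p_m$, with variance $\tr\mathcal J^{-1}$.

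By the design property, the eigenvalues of $\mathcal J$ are within a factor $\kappa$ of $d/(d+1)$. Hence $|f|_\infty\le2\kappa^2d$ and $V_\infty\ge(d^2-1)/\kappa$. Theorem~\ref{thm1} with $R=2\kappa^2d$ yields
\[
\MSE(\widehat\tau^{\rm CF})\le\frac{V_\infty}{n}\big(1+C\kappa^5\psi(n,d)\big).
\]
For fixed $\kappa$, the oracle error becomes small only for $n\gg d^2$. By then the relative cost of learning the weights is already $O(d^{-1/2})$, however many outcomes the design has.
\end{exam}

\section{Conclusions}\label{sec6}

For a fixed measurement and an oracle of range $R$, the worst-case excess of $n\,\MSE$ caused by unknown regression weights is of order $R^2\min\{1,\sqrt{d/n},d^2/n\}$ when $n$ and $d$ exceed an absolute constant. A reweighted likelihood gives a bound that also adapts to the oracle's variance and range. We do not know whether the logarithm in that bound is necessary. Our constants have not been optimized, and the computations involve matrices whose size is exponential in the number of qubits. By Corollary~\ref{cor2}(ii), a method for Pauli data that matches the oracle with polynomially many copies must make assumptions on the state. It would be useful to identify the weakest such assumptions.

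\appendix
\section*{Appendix A}
\renewcommand{\thesection}{A}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Proposition \ref{prop1}}

Put $h=f-f^\star$, $g_m=f_m-\mathbf c$ and $\mathcal E=V(f)-V(f^\star)$. Since $h\mathbf A=0$, we have $\sum_mp_mh_m=\sum_mq_mh_m=0$. Every rule satisfies $V(f)=\sum_mp_m\|f_m\|^2-\|\tau(\rho)\|^2$. First-order optimality of $f^\star$ and of $f$ on the convex set of rules of range at most $R$ gives
\[
\sum_mp_m\langle f^\star_m,h_m\rangle\ge0,\qquad \sum_mq_m\langle g_m,h_m\rangle\le0 .
\]
The left inequality follows from $\mathcal E=2\sum_mp_m\langle f_m^\star,h_m\rangle+\sum_mp_m\|h_m\|^2$. For the right inequality,
\[
\mathcal E=2\sum_mp_m\langle g_m,h_m\rangle-\sum_mp_m\|h_m\|^2\le\sum_m\Big(2|p_m-q_m|\,\|g_m\|\,\|h_m\|-p_m\|h_m\|^2\Big).
\]
Both $\|g_m\|$ and $\|h_m\|$ are at most $2R$. If $p_m\ge q_m/2$, maximizing over $\|h_m\|$ bounds the $m$-th term by
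\[
\|g_m\|^2(p_m-q_m)^2/p_m\le4R\|g_m\|(p_m-q_m)^2/q_m.
\]
If $p_m<q_m/2$, then $|p_m-q_m|\le2(p_m-q_m)^2/q_m$, and the term is at most $8R\|g_m\|(p_m-q_m)^2/q_m$. \qed

\subsection{Proof of Theorem \ref{thm1}}

Let $f^\star$ attain $V_R$. Put $h^a=f^{\widehat\sigma_a,R}-f^\star$ and $\mathcal E_a=V(f^{\widehat\sigma_a,R})-V_R$. Then $n(\widehat\tau^{\rm CF}-\tau)=T+H_1+H_2$, where
\[
T=\sum_{t=1}^n(f^\star_{m_t}-\tau),\qquad H_1=\sum_{t\in S_1}h^2_{m_t},\qquad H_2=\sum_{t\in S_2}h^1_{m_t}.
\]
Given the outcomes in $S_2$, the terms of $H_1$ are independent and centered. The same holds for $H_2$ with the halves exchanged, so the estimator is unbiased. This conditioning and the left inequality of Proposition~\ref{prop1} also give
\[
2\E\langle T,H_1\rangle+\E\|H_1\|^2=|S_1|\,\E\mathcal E_2,\qquad \E\|H_1\|^2\le|S_1|\,\E\mathcal E_2,
\]
and likewise for $H_2$. Using $\|H_1+H_2\|^2\le2\|H_1\|^2+2\|H_2\|^2$, we obtain
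\[
n\,\MSE(\widehat\tau^{\rm CF})\le V_R+2\max_a\E\mathcal E_a .
\]
For $n<d$, use $\mathcal E_a\le R^2$. For $n\ge d$, combine Proposition~\ref{prop1} at $\mathbf c=0$ with Lemma~\ref{lem1} and $|S_a|+1\ge n/2$:
\[
\E\mathcal E_a\le8R^2\Big(\frac{4\beta d}n+4\min\Big\{\frac1\beta,\frac{2d^2}n\Big\}\Big).
\]
With our choice of $\beta$, the bracket is at most $68\sqrt{d/n}$ for $d\le n\le d^3$, and at most $40d^2/n$ for $n>d^3$. \qed

\subsection{Proof of Proposition \ref{prop2}}

Let $\eta=\epsilon/48$ and $q_{t,m}=\tr(\sE_m\sigma_t)$. Let $\E_t$ denote expectation given $m_1,\dots,m_{t-1}$. Since $\|\mathbf c_t\|\le R_0$, we have $0\le w_{t,m}\le1$. Define
\[
X_t=\sum_mw_{t,m}\frac{(p_m-q_{t,m})^2}{q_{t,m}},\qquad Y_t=\sum_mp_mw_{t,m}^2 .
\]
We track the divergence $D(\rho',\sigma)=\tr(\sigma^{-1}\rho')-\log\det(\sigma^{-1}\rho')-d\ge0$ from the state
\[
\rho'=(1-\gamma)\rho+\gamma\sI/d,\qquad \gamma=d/(n+4d)\le1/4.
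\]
Initially $D(\rho',\sigma_1)=-\log\det(d\rho')\le d\log(1/\gamma)=\Lambda$.

The matrix $\mathsf K_t=\sigma_t^{1/2}\sG_t\sigma_t^{1/2}$ is a difference of two positive semidefinite matrices, with traces $\sum_mq_{t,m}w_{t,m}$ and $w_{t,m_t}$. Hence $\mathsf K_t\ge-\sI$ and
\[
\tr\mathsf K_t^2\le\Big(\sum_mq_{t,m}w_{t,m}\Big)^2+w_{t,m_t}^2\le\sum_mq_{t,m}w_{t,m}^2+w_{t,m_t}^2 .
\]
The scalar inequality $q\le2p+(p-q)^2/q$ then gives $\E_t\tr\mathsf K_t^2\le X_t+3Y_t$.

Let $\widetilde\sigma=(\sigma_t^{-1}+\eta\sG_t)^{-1}$, which is positive definite. Since $\tr\rho'=\tr\sigma_{t+1}=1$, direct substitution gives $D(\rho',\widetilde\sigma)-D(\rho',\sigma_{t+1})=D(\sigma_{t+1},\widetilde\sigma)\ge0$. Using $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$,
\begin{align*}
D(\rho',\sigma_{t+1})-D(\rho',\sigma_t)&\le\eta\tr(\sG_t\rho')-\log\det(\sI+\eta\mathsf K_t)\\
&\le\eta\tr[\sG_t(\rho'-\sigma_t)]+\eta^2\tr\mathsf K_t^2 .
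\end{align*}
Now $\E_t\sG_t=\sum_mw_{t,m}(1-p_m/q_{t,m})\sE_m$, so $\E_t\tr[\sG_t(\rho-\sigma_t)]=-X_t$. Also $\tr[\sG_t(\sI/d-\sigma_t)]\le2$. The conditional mean of the increment is therefore at most
\[
-\eta(1-\gamma)X_t+2\eta\gamma+\eta^2(X_t+3Y_t)\le-\tfrac\eta2X_t+2\eta\gamma+3\eta^2Y_t .
\]
Summing over $t$ and using $4\gamma n\le4d\le\Lambda/\eta$ yields
\begin{equation}\label{sumX}
\sum_t\E X_t\le\frac{3\Lambda}\eta+6\eta\sum_t\E Y_t .
\end{equation}

By Proposition~\ref{prop1} with $\mathbf c=\mathbf c_t$,
\[
\E_t\ell_t=4R^2Y_t=V(f_t)+\|\mathbf c_t-\tau\|^2\le V_R+16R^2X_t+\|\mathbf c_t-\tau\|^2 .
\]
We have $\Lambda\ge2$ and $\Lambda\ge\log(n/d)+(d-1)\log4\ge\log n$. Thus
\[
\sum_t\E\|\mathbf c_t-\tau\|^2\le R_0^2(2+\log n)\le2R^2\Lambda.
\]
With $S=\sum_t\E\ell_t$, inequality \eqref{sumX} gives
\[
S\le nV_R+2R^2\Lambda+48R^2\Lambda/\eta+\tfrac\epsilon2S .
\]
The claim follows from $(1-\epsilon/2)^{-1}\le1+\epsilon\le2$. \qed

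\subsection{Proof of Theorem \ref{thm2}}

The mixture $\bar f_t=\sum_jx_{t,j}f_t^{(j)}$ is a rule determined by the first $t-1$ outcomes. So the vectors $\bar f_{t,m_t}-\tau$ are martingale differences, and the estimator is unbiased. By their orthogonality and by convexity,
\begin{equation}\label{mart}
n^2\MSE(\widehat\tau^{\rm REC})=\sum_t\E V(\bar f_t)\le\sum_t\E\|\bar f_{t,m_t}-\mathbf c_t\|^2\le\E\sum_t\sum_ix_{t,i}\ell_{t,i}.
\end{equation}

Fix $j$, and put $\Phi_t=\kappa_j^{-1}\log(1/x_{t,j})+\sum_ix_{t,i}/\kappa_i\ge0$. Write $\tilde\ell_i=(1+\epsilon_i)\ell_{t,i}$ and $y_i=x_{t,i}e^{-\kappa_i\tilde\ell_i}$. Since $y_i=x_{t+1,i}e^{\kappa_i\zeta_t}\ge x_{t+1,i}(1+\kappa_i\zeta_t)$,
\[
\sum_i(x_{t+1,i}-y_i)/\kappa_i\le-\zeta_t .
\]
Since $\ell_{t,i}\le4R_i^2$, we have $\kappa_i\tilde\ell_i^{\,2}\le\epsilon_i\ell_{t,i}$. Using $e^{-x}\le1-x+x^2$ for $x\ge0$,
\[
\sum_i(y_i-x_{t,i})/\kappa_i\le\sum_ix_{t,i}\big(-\tilde\ell_i+\kappa_i\tilde\ell_i^{\,2}\big)\le-\sum_ix_{t,i}\ell_{t,i}.
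\]
The first term of $\Phi_t$ increases by $\tilde\ell_j+\zeta_t$ in step $t$. Adding the three relations and summing over $t$ gives
\[
\sum_t\sum_ix_{t,i}\ell_{t,i}\le(1+\epsilon_j)\sum_t\ell_{t,j}+\Phi_1 .
\]
Let $\kappa_0=\max_i\kappa_i$. Summing geometric series, $\sum_i\kappa_i\le3\kappa_0$ and $\kappa_0^2\le\sum_i\kappa_i^2\le2\kappa_0^2$. Hence $\Phi_1\le[(1+6J)\log2+3]/\kappa_j\le CR_j^2\Lambda/\epsilon_j$. With \eqref{mart} and Proposition~\ref{prop2}, we obtain for every $j$
\begin{equation}\label{grid}
n^2\MSE(\widehat\tau^{\rm REC})\le(1+3\epsilon_j)\,nV_{R_j}+CR_j^2\Lambda/\epsilon_j .
\end{equation}

Let $f$ be any rule, with $r=|f|_\infty\ge R_0$ and $v=V(f)\le r^2$. If $r\ge\sqrt nR_0$, take $j=(0,0)$. The right side of \eqref{grid} is then at most $4nR_0^2+CR_0^2\Lambda\le Cr^2\Lambda$, which suffices.

Otherwise choose $R_j\in[r,2r]$ and $\epsilon_j\in[\epsilon_\star,2\epsilon_\star]$, where $\epsilon_\star=\min\{1,r\sqrt{\Lambda/(nv)}\}$, read as $1$ if $v=0$. This is possible because $\epsilon_\star\ge n^{-1/2}$. Since $V_{R_j}\le v$, the right side of \eqref{grid} is at most
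\[
nv+Cr\sqrt{\Lambda nv}+Cr^2\Lambda\le\big(\sqrt{nv}+Cr\sqrt\Lambda\big)^2 .
\]
Dividing by $n^2$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm3}}

We construct a random state whose hidden part lowers the oracle variance, but cannot be learned from $n$ outcomes. Put $N=n\mu$.

\emph{Step 1: the prior.} Fix $0<\alpha\le1/4$ and an integer $1\le k\le b/2$, to be chosen later, and put $\delta=\alpha^2/k$. Let $\Delta=\mathsf P/k-\sI/b$, where $\mathsf P$ is the Haar-random projection of rank $k$ in Lemma~\ref{lem2}. Independently, draw $\vartheta$ from the density $\omega(\vartheta)=4\cos^2(2\pi\vartheta)$ on $[-\frac14,\frac14]$. With $Z|0\rangle=|0\rangle$, set
\[
\rho=\frac{\sI+\vartheta Z}2\otimes\frac\sI b+\frac\alpha2\,|0\rangle\langle0|\otimes\Delta .
\]
This is a state with $\rho\ge\sI/(2d)$ and $\tau(\rho)=\vartheta$.

Let $\varpi$ be the outcome law of $\sI/d$, so that $\varpi(a,s,z)=\mu\nu_z/6$. Put $u_z=b\langle v_z|\Delta|v_z\rangle$. The outcome law of $\rho$ is $\varpi\cdot(1+\vartheta\phi+\xi)$, where $\phi(\varnothing)=\xi(\varnothing)=0$ and
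\[
\phi(a,s,z)=s\mathbf 1\{a=Z\},\qquad \xi(a,s,z)=\frac{\alpha u_z}2\big(1+\phi(a,s,z)\big).
\]
By Lemma~\ref{lem2}(i) and $\sum_z\nu_zu_z=\tr\Delta=0$, the assumptions of Lemma~\ref{lem3} hold. Moreover,
\begin{equation}\label{norms}
\sum_m\frac{\varpi(m)\phi(m)^2}{1+\vartheta\phi(m)}=\frac\mu{3(1-\vartheta^2)},\qquad \|\xi\|_\varpi^2=\frac{\mu\alpha^2}3\sum_z\nu_zu_z^2 .
\end{equation}

\emph{Step 2: the oracle.} Given detection, $z$ has law $\nu_z(1+\alpha u_z/2)$. Given $z$ and $a=Z$, the mean of $s$ is $\vartheta+g_z$, where
\[
g_z=(1-\vartheta)\frac{\alpha u_z/2}{1+\alpha u_z/2}.
\]
Define $f_\varnothing=\vartheta$ and
\[
f_{a,s,z}=\vartheta+\mu^{-1}\big[g_z+3\cdot\mathbf 1\{a=Z\}(s-\vartheta-g_z)\big].
\]
At every state, given detection, $a$ is uniform and independent of $z$. So $f$ is a rule. Its range is at most $6/\mu$, because $|\vartheta+g_z|\le1$. At $\rho$ its variance is $\mu^{-1}[\Gamma+3(1-\vartheta^2-\Gamma)]$, where
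\[
\Gamma=\sum_z\nu_z\Big(1+\frac{\alpha u_z}2\Big)g_z^2=\frac{(1-\vartheta)^2\alpha^2}4\sum_z\frac{\nu_zu_z^2}{1+\alpha u_z/2}.
\]
By the Cauchy--Schwarz and H\"older inequalities and Lemma~\ref{lem2}(i),
\[
\E\frac{u_z^2}{1+\alpha u_z/2}\ge(\E|u_z|)^2\ge\frac{(\E u_z^2)^3}{\E u_z^4}\ge\frac1{243k}.
\]
Writing $v(\vartheta)=1-\vartheta^2$, we conclude that
\begin{equation}\label{oracle}
\mu\,\E V_{6/\mu}(\rho)\le3\,\E v-\delta/864 .
\end{equation}

\emph{Step 3: any estimator.} Use the notation of Lemma~\ref{lem3}, and put $e=\sup_\vartheta e(\vartheta)$. By that lemma and \eqref{norms}, some $j$ satisfies
\[
\E[v^2I_j]\le N\,\E v/3+16ne .
\]
Regard $\widehat\tau$ as a function of $\mathcal D_{n,j}$ that ignores the auxiliary draws. By Jensen's inequality we may assume that it is deterministic. Let $L$ be the marginal likelihood of $\mathcal D_{n,j}$ given $\vartheta$.

We use the weighted van Trees argument \cite{gl}. Put $\Xi=\partial_\vartheta(v\omega L)/(\omega L)$. Integration by parts gives $\E[(\widehat\tau-\vartheta)\Xi]=\E v$. Since the score has mean zero, $\E\Xi^2=\E[v^2I_j]+C_0$, where $C_0=\int((v\omega)')^2/\omega$ is a finite absolute constant. Expanding $\E(\widehat\tau-\vartheta-3\Xi/N)^2\ge0$ gives
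\[
N\,\E(\widehat\tau-\vartheta)^2\ge3\,\E v-144e/\mu-9C_0/N.
\]
Together with \eqref{oracle},
\begin{equation}\label{gap}
\mu\,\E\big[n\,\MSE(\widehat\tau)-V_{6/\mu}(\rho)\big]\ge\frac\delta{864}-\frac{144e}\mu-\frac{9C_0}N .
\end{equation}

\emph{Step 4: bounding $e$.} Fix $\vartheta$. The mutual information between the Haar unitary and $\mathcal D_{n,n}$ is at most the mean relative entropy to the data law with $\xi=0$. Bounding relative entropy by the $\chi^2$ divergence for each draw, this is at most $(\frac43+1)\,n\,\E\|\xi\|_\varpi^2\le N\delta$. Let bars denote posterior means given $\mathcal D_{n,n}$. As in \eqref{norms},
\[
e(\vartheta)/\mu\le\alpha^2\,\E\sum_z\nu_z\bar u_z^2 .
\]
Let $c_1\le1/16$ be a small absolute constant.

For a general rank-one POVM, take $k=1$ and $\alpha^2=\delta=c_1\min\{1,b/N\}$. We have $\sum_z\nu_z|\bar u_z|=\sum_z|\tr(\sF_z\bar\Delta)|\le\|\bar\Delta\|_1$, and $\E\bar u_z^4\le9$ by Jensen's inequality. H\"older's inequality and Lemma~\ref{lem2}(ii) give
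\[
e(\vartheta)/\mu\le\delta\,(\E\|\bar\Delta\|_1)^{2/3}\,9^{1/3}\le C\delta\,(N\delta/b)^{1/3}\le Cc_1^{1/3}\delta .
\]

For a 2-design, take $k=\min\{\lceil\sqrt{N/b}\rceil,\lfloor b/2\rfloor\}$ and $\alpha^2=c_1\min\{1,k^2b/N\}$. Now $\sum_z\nu_z\bar u_z^2=\frac b{b+1}\|\bar\Delta\|_\HS^2$, and Lemma~\ref{lem2}(ii) gives
\[
e(\vartheta)/\mu\le C\alpha^2N\delta/(k^2b)\le Cc_1\delta .
\]
Here $\delta=c_1\min\{1/k,kb/N\}$. If $N\le b$, this equals $c_1$. If $N>b$ and $k=\lceil\sqrt{N/b}\rceil$, it is at least $\frac{c_1}2\sqrt{b/N}$. In the remaining case it equals $c_1kb/N\ge c_1b^2/(3N)$. So $\delta\ge c_1\psi(N,d)/12$.

In both constructions, choose $c_1$ so small that $144e/\mu\le\delta/2000$. In both, $N\delta\ge c_1\min\{N,d\}/12$, so $9C_0/N\le\delta/2000$ if $d_0$ is large enough. The right side of \eqref{gap} is then at least $c\delta$. Some state in the support of the prior has at least the average excess. \qed

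\subsection{Proof of Corollary \ref{cor2}}

The upper bounds in (i) and (ii) are Theorem~\ref{thm1}. The lower bounds are Theorem~\ref{thm3} with $\mu=1$. For odd $d$, use the construction in dimension $d-1$, and give the remaining direction its own outcome and the target value zero.

For (iii), Theorem~\ref{thm3} gives a state with $n\,\MSE\ge V_R+x$, where $x=\frac c\mu\sqrt{d/(n\mu)}$, and we may assume $x\le1/\mu$. Since $V_R\le3/\mu$,
\[
\sqrt{V_R+x}-\sqrt{V_R}\ge\frac{x\sqrt\mu}4=\frac c{24}\,R\sqrt{\frac dn}.
\]
Dividing by $\sqrt n$ proves the claim. \qed

\section*{Appendix B}
\setcounter{lem}{0}
\renewcommand{\thelem}{B\arabic{lem}}

The first lemma uses leave-one-out stability and leverage scores, in the spirit of \cite{kl}.

\begin{lem}\label{lem1}
Let $\widehat\sigma$ be the maximizer in \eqref{hml} for $N-1\ge0$ independent outcomes and any $\beta\ge16$. With $\widehat q_m=\tr(\sE_m\widehat\sigma)$,
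\[
X:=\E\sum_m\frac{(p_m-\widehat q_m)^2}{\widehat q_m}\le\frac{2\beta d}N+4\min\Big\{\frac1\beta,\frac{d^2}N\Big\}.
\]
\end{lem}

\begin{proof}
Draw $N$ outcomes, and keep the coefficient $N+\beta d$ of $\tr\sigma$ fixed. Let $\sigma$ be the maximizer with all $N$ outcomes, and $\sigma^{(i)}$ the maximizer with outcome $i$ removed. They exist uniquely, since the objectives are strictly concave and tend to $-\infty$ at the boundary and at infinity. Each $\sigma^{(i)}$ has the law of $\widehat\sigma$ and is independent of $m_i$.

Put $a_j=\sE_{m_j}/\tr(\sE_{m_j}\sigma)$. For a fixed $i$, put $\Delta=\sigma^{(i)}-\sigma$ and $u_j=\tr(a_j\Delta)$. The stationarity conditions are
\[
\sum_ja_j+\beta\sigma^{-1}=(N+\beta d)\sI=\sum_{j\ne i}\frac{a_j}{1+u_j}+\beta(\sigma+\Delta)^{-1}.
\]
Pairing the second with $\sigma^{(i)}$ shows that $\tr\sigma^{(i)}<1$. Pairing the first with $\rho$ shows that $r_j=\tr(a_j\rho)$ satisfies $\sum_jr_j\le N+\beta d$. Pairing their difference with $\Delta$ gives
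\[
-u_i=\sum_{j\ne i}\frac{u_j^2}{1+u_j}+\beta\sum_{l=1}^d\frac{x_l^2}{1+x_l},
\]
where the $x_l$ are the eigenvalues of $\sigma^{-1/2}\Delta\sigma^{-1/2}$.

On Hermitian matrices, consider the positive definite quadratic forms
\[
H(Y)=\sum_j[\tr(a_jY)]^2+\beta\tr(\sigma^{-1}Y\sigma^{-1}Y),\qquad H_i(Y)=H(Y)-[\tr(a_iY)]^2,
\]
and put $h_i=\langle a_i,H_i^{-1}a_i\rangle$. The matrix $\sigma^{1/2}a_i\sigma^{1/2}$ is a state, so $h_i\le\|\sigma^{1/2}a_i\sigma^{1/2}\|_\HS^2/\beta\le1/\beta$. By the Sherman--Morrison formula,
\[
\sum_i\frac{h_i}{1+h_i}=\sum_i\langle a_i,H^{-1}a_i\rangle\le d^2.
\]
Exchangeability therefore gives $\E h_i\le\frac{17}{16}\min\{1/\beta,d^2/N\}$.

Let $s^2=H_i(\Delta)$. Each $x_l$, and each $u_j$ with $j\ne i$, is at most $s$. Hence $s^2/(1+s)\le-u_i\le s\sqrt{h_i}$. As $\sqrt{h_i}\le1/4$, this implies $s\le\frac43\sqrt{h_i}$ and $-u_i\le\frac43h_i$.

Put $r_i'=p_{m_i}/\tr(\sE_{m_i}\sigma^{(i)})$, so that $r_i=(1+u_i)r_i'$. Then
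\[
r_i'\le r_i+\tfrac43h_ir_i'\le r_i+\tfrac83h_i+\tfrac1{12}(r_i'-2)_+ .
\]
We have $\E r_i'=\E\sum_mp_m^2/\widehat q_m\ge X+1$, because $\sum_m\widehat q_m<1$. We also have $\E(r_i'-2)_+\le X$, because $r(r-2)_+\le(r-1)^2$ for $r\ge0$. Finally, $\E r_i\le1+\beta d/N$. Taking expectations gives $\frac{11}{12}X\le\beta d/N+\frac83\E h_i$, which proves the lemma.
\end{proof}

\begin{lem}\label{lem2}
Let $U$ be a Haar unitary on $\mathbb C^b$, and let $\mathsf P_0$ be a projection of rank $1\le k\le b/2$. Put $\mathsf P=U\mathsf P_0U^\dagger$ and $\Delta=\mathsf P/k-\sI/b$.
\begin{itemize}
\item[(i)] For a unit vector $v$, the variable $u=b\langle v|\Delta|v\rangle$ satisfies $u\ge-1$, $\E u=0$, $\frac1{3k}\le\E u^2\le\frac1k$ and $\E u^4\le9/k^2$.
\item[(ii)] Let $\mathcal D$ be a finite-valued random variable whose mutual information with $U$ is $\mathcal I$. Then $\bar\Delta=\E[\Delta|\mathcal D]$ satisfies
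\[
\E\|\bar\Delta\|_\HS^2\le\frac{C\mathcal I}{k^2b},\qquad \E\|\bar\Delta\|_1^2\le\frac{C\mathcal I}{kb}.
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) The variable $B=\langle v|\mathsf P|v\rangle$ has law ${\rm Beta}(k,b-k)$. So $\E u=0$ and $\E u^2=(b-k)/(k(b+1))$. Multiplying $B$ by an independent ${\rm Gamma}(b)$ variable gives a ${\rm Gamma}(k)$ variable $G$ with $\E[G|B]=bB$. By Jensen's inequality, $\E u^4\le\E(G/k-1)^4=(3k^2+6k)/k^4$.

(ii) For Hermitian $A$, the function $F(U)=\tr(A\Delta)$ is centered. It is Lipschitz in the Hilbert--Schmidt norm with constant
\[
L=\frac2k\min\{\|A\|_\HS,\sqrt k\,\|A\|_{\rm op}\},
\]
because this minimum bounds $\|AU\mathsf P_0\|_\HS$. By \cite[Corollary 17]{mm}, every centered $L$-Lipschitz function of $U$ satisfies $\mathbb P(F\ge t)\le e^{-bt^2/(12L^2)}$ for $t>0$. Applying this to $\pm F$ gives $\log\E e^{\lambda F}\le C\lambda^2L^2/b$ for all real $\lambda$.

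Let $\mathcal K$ be the relative entropy of the posterior of $U$ with respect to Haar measure, so that $\E\mathcal K=\mathcal I$. The Donsker--Varadhan inequality gives $\lambda\tr(A\bar\Delta)\le\mathcal K+C\lambda^2L^2/b$. Hence $[\tr(A\bar\Delta)]^2\le CL^2\mathcal K/b$ for every $A$ and every value of $\mathcal D$. Maximize over $\|A\|_\HS\le1$ or over $\|A\|_{\rm op}\le1$, and take expectations.
\end{proof}

The last lemma says that a perturbation which cannot be learned adds little Fisher information. Revealing extra observations to reduce posterior correlations is the pinning idea of \cite{montanari}.

\begin{lem}\label{lem3}
Let $\varpi$ be a positive probability vector, and write $\|g\|_\varpi^2=\sum_m\varpi(m)g(m)^2$. Let $|\phi|\le1$ and $\sum_m\varpi(m)\phi(m)=0$. Let $\xi$ be a bounded random function with $\xi\ge-1/4$, $\sum_m\varpi(m)\xi(m)=0$ and $\E\xi(m)=0$ for all $m$.

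For $|\vartheta|\le1/4$, let $\mathcal D_{i,j}$ consist of $i$ draws from $\varpi\cdot(1+\vartheta\phi+\xi)$ and $j$ auxiliary draws from $\varpi\cdot(1+\xi)$, all independent given $\xi$. Let $I_j(\vartheta)$ be the Fisher information of the marginal law of $\mathcal D_{n,j}$, and put $e(\vartheta)=\E\|\E[\xi|\mathcal D_{n,n}]\|_\varpi^2$. Then, for $n\ge2$,
\[
\frac1n\sum_{j=0}^{n-1}I_j(\vartheta)\le n\sum_m\frac{\varpi(m)\phi(m)^2}{1+\vartheta\phi(m)}+16\,n\,e(\vartheta).
\]
\end{lem}

\begin{proof}
Fix $\vartheta$, and put $e_{i,j}=\E\|\E[\xi|\mathcal D_{i,j}]\|_\varpi^2$. By Jensen's inequality, $e_{i,j}\le e(\vartheta)$ for $i,j\le n$.

Let $L$ be the density of $\mathcal D_{n,j}$ with respect to $\varpi^{\otimes(n+j)}$, and let $L_{-i}$ be the density with draw $i$ removed. Then $\partial_\vartheta L=\sum_{i\le n}\phi(m_i)L_{-i}$. By symmetry, $I_j=nA_j+n(n-1)B_j$, where
\[
A_j=\int\phi(m_1)^2\,\frac{L_{-1}^2}L,\qquad B_j=\int\phi(m_1)\phi(m_2)\,\frac{L_{-1}L_{-2}}L .
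\]

For $A_j$, let $\bar\xi=\E[\xi|\mathcal D_{n-1,j}]$, $\lambda_0=1+\vartheta\phi\ge\frac34$ and $\lambda=\lambda_0+\bar\xi\ge\frac12$. Since $L=L_{-1}\lambda(m_1)$, we have $A_j=\E\sum_m\varpi\phi^2/\lambda$. The identity
\[
\frac1\lambda=\frac1{\lambda_0}-\frac{\bar\xi}{\lambda_0^2}+\frac{\bar\xi^2}{\lambda_0^2\lambda}
\]
and $\E\bar\xi=0$ give $A_j\le\sum_m\varpi\phi^2/\lambda_0+4e(\vartheta)$.

For $B_j$, let $\bar\xi$ and $\Sigma(m,m')$ now be the posterior mean and covariance of $\xi$ given $\mathcal D_{n-2,j}$. Put $\lambda=\lambda_0+\bar\xi$ and $\Pi(m,m')=\lambda(m)\lambda(m')$. The conditional density of the two removed draws is $\Pi+\Sigma\ge\frac14$. Thus
\[
B_j=\E\sum_{m,m'}\varpi(m)\varpi(m')\phi(m)\phi(m')\,\frac\Pi{\Pi+\Sigma},\qquad
\frac\Pi{\Pi+\Sigma}=1-\frac\Sigma\Pi+\frac{\Sigma^2}{\Pi(\Pi+\Sigma)}.
\]
The first term contributes zero, because $\phi$ is centered. The second contributes a nonpositive amount, because $\Sigma$ is positive semidefinite. For the third, use $\lambda(m')\ge\frac12$ and $\lambda(m)\ge\frac23(1+\bar\xi(m))$ to obtain
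\[
B_j\le12\,\E\sum_{m,m'}\varpi(m)\varpi(m')\,\frac{\Sigma(m,m')^2}{1+\bar\xi(m)}.
\]

One more auxiliary draw equals $m$ with conditional probability $\varpi(m)(1+\bar\xi(m))$. By Bayes' rule it then changes $\bar\xi(m')$ by $\Sigma(m,m')/(1+\bar\xi(m))$. Martingale increments are orthogonal, so the last expectation is exactly $e_{n-2,j+1}-e_{n-2,j}$. The sum over $j$ telescopes, and $\sum_{j<n}B_j\le12e(\vartheta)$. Combining this with the bound on $A_j$ proves the lemma.
\end{proof}

\end{document}
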